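# The Price of Continuous Symmetric Consensus on Random Convex Programs

Claude

*Autonomous unpublished manuscript*

Abstract— **Suppose that $n$ agents solve convex programs in $\mathbb R^d$ with different costs and the same $N$ random constraints, and then agree on a point in the convex hull of their solutions. Calafiore and Lyons bounded the probability that this point has violation probability above $\epsilon$ by the binomial tail of a program with $nd$ variables. We determine how much nonlinear protocols can gain when the agreed point is a continuous function of the $n$ solutions alone. If $n\ge2$, $d\ge3n-1$ and $\epsilon\le1/(nd)$, every such rule that is invariant under cyclic shifts of the agents has exactly this binomial tail as its worst case. For all $n$ and $d$, and $\epsilon,\beta\le1/4$, the best permutation-invariant rule needs $\Theta((d\min\{n,d\}+\ln(1/\beta))/\epsilon)$ samples for confidence $1-\beta$. If each random constraint is a single half-space, the optimal sample size is $\Theta((d\min\{n,d,\ln(1/\epsilon)\}+\ln(1/\beta))/\epsilon)$. The lower bounds rest on a Borsuk–Ulam argument, and they fail if either continuity or symmetry is dropped.**

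## I. Introduction

A decision computed from sampled data is useful only if it is likely to remain feasible for data not yet seen. *Random convex programs* (RCPs) come with such a guarantee [1]–[3]. With $d$ variables, $O((d+\ln(1/\beta))/\epsilon)$ sampled constraints ensure, with confidence $1-\beta$, that the optimizer violates a new constraint with probability at most $\epsilon$. The underlying binomial bound is sharp [2].

Calafiore and Lyons [4] studied $n$ agents who share the constraints, optimize different costs, and reconcile their solutions by linear averaging. They proved the same binomial bound with $nd$ in place of $d$. Agreement thus multiplies the leading term of the certified sample size by $n$, although the agreed vector still has only $d$ entries. The loss might come from the analysis. It might also come from linear averaging, in which one distant point can drag the outcome out of a constraint. We therefore allow any continuous rule that maps the agents' solutions to a point of their convex hull, and ask only that it treat the agents symmetrically.

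Our first contribution (Theorem 2) is that, for $n\ge2$, $d\ge3n-1$ and $\epsilon\le1/(nd)$, no such rule improves on the bound of [4] by any amount. Cyclic symmetry suffices. The result therefore covers every convergent protocol on a ring in which all agents use the same continuous, possibly state-dependent, averaging law.

Our second contribution (Theorem 3) is the optimal sample size among continuous permutation-invariant rules, up to absolute constants, for all $n$ and $d$. The unavoidable factor multiplying $d$ is $\min\{n,d\}$ for convex constraints and $\min\{n,d,\ln(1/\epsilon)\}$ for half-spaces. In particular, for half-spaces and $n,d\ge\ln(1/\epsilon)$, such a consensus of optimizers has a worst-case guarantee of no better order than that of an arbitrary feasible point.

The closest work after [4] is that of Grammatico et al. [5]. Using Carathéodory's theorem, they certify every point in the convex hull of the $n$ solutions with $O((d^2+d\ln n+\ln(1/\beta))/\epsilon)$ samples [5, Corollary 1]. Together with our lower bound, this shows that plain averaging is order-optimal in our class for $n\le2^d$. The rule in our upper bound removes the term $d\ln n$. Certificates for whole feasible sets and for aggregative problems appear in [6], and privately held samples are treated in [7]. Sharp risk bounds for a single LP-type decision are given in [8]. We know of no published lower bound for the model of [4] beyond the one for a single agent. In learning theory, the factor $\ln(1/\epsilon)$ of the Vapnik–Chervonenkis (VC) bound [9] is necessary for some consistent learners [10] and is removed by stable compression [11]. Here it returns when sufficiently many stable solutions are merged.

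Continuous symmetric aggregation is the subject of topological social choice [12], [13], where topology can prevent a rule from existing. On $\mathbb R^d$ rules do exist, and topology instead limits their generalization. Our tool is Dold's theorem [14], applied one prime factor at a time as in necklace splitting [15]. Our half-space construction was suggested by deformed cubes with large planar shadows [16].

Section II fixes the model. Section III describes the hard RCPs, and Section IV derives the results on consensus. Section V gives a numerical illustration and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_I=\{x_i:i\in I\}$, and $I^c$ is the complement of $I$ in $[n]$. As usual, all events considered are assumed measurable.

### A. Random Convex Programs

An *instance* consists of a compact convex set $\Omega\subset\mathbb R^d$, a random vector $\delta$ with law $\mathbb P$, a function $f(x,\delta)$ that is convex and lower semicontinuous in $x$, and nonzero costs $c_1,\dots,c_n$. Given independent samples $\delta^{(1)},\dots,\delta^{(N)}$, agent $i$ solves

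$$\min_{x\in\Omega}\ c_i^\top x\quad\text{s.t.}\quad f(x,\delta^{(j)})\le0,\quad j\in[N].\tag{1}$$

Its solution is $x_i^*$, and $\mathbf x^*=(x_1^*,\dots,x_n^*)$. The *violation probability* of a point $x$ is $V(x)=\mathbb P\{f(x,\delta)>0\}$.

A sampled constraint is a *support constraint* if deleting it lowers the optimal value. A program is *nondegenerate* if its support constraints alone give its optimal value.

**Definition 1 (Admissible Instance):** An instance is *admissible* if, for every $N$, each program (1) is almost surely feasible and nondegenerate and has a unique solution. It is *linear* if every $f(\cdot,\delta)$ is affine. ◇

Admissibility is the assumption made in [4]. Put

$$\Phi(\epsilon;q,N)=\sum_{j=0}^q\binom Nj\epsilon^j(1-\epsilon)^{N-j}.$$

**Theorem 1 ([4, Theorem 2 and Eq. (24)]):** For an admissible instance and any fixed set $I$ of at most $k$ agents,

$$\mathbb P^N\{V(x)>\epsilon\text{ for some }x\in\operatorname{conv}x_I^*\}\le\Phi(\epsilon;kd-1,N).\qquad◇$$

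### B. Nonlinear Multi-Agent Consensus

**Definition 2 (Rule):** A *rule* is a continuous map $F:(\mathbb R^d)^n\to\mathbb R^d$ with $F(\mathbf x)\in\operatorname{conv}\{x_1,\dots,x_n\}$ for all $\mathbf x$. It is *cyclic* if it is invariant under cyclic shifts of its arguments, and *anonymous* if it is invariant under all permutations. ◇

A rule sees neither the constraints nor the costs. The convex hull condition keeps its output feasible for the sampled constraints.

Rules describe the outcomes of protocols

$$x_i(t+1)=\sum_{j=1}^n a_{ij}(t,\mathbf x(t))\,x_j(t),\tag{2}$$

where the weight matrices are stochastic and the right-hand side is continuous in the state. Suppose that (2) converges to a consensus $F(\mathbf x)$ from every initial state $\mathbf x$. Then $F$ is a rule. Indeed, the limit always lies in the convex hull of the current states. Any open ball around $F(\mathbf x)$ contains all states at some finite time. It also contains them at that time for nearby initial states, and so it contains their limits. If the update commutes with cyclic shifts, then $F$ is cyclic.

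**Definition 3 (Worst-Case Tail and Sample Size):** Let

$$T(F;\epsilon,N)=\sup\ \mathbb P^N\{V(F(\mathbf x^*))>\epsilon\},$$

where the supremum is over admissible instances. Let $N^*(F;\epsilon,\beta)$ be the least positive integer from which on $T\le\beta$. Restricting to admissible linear instances defines $T_{\rm lin}$ and $N^*_{\rm lin}$. ◇

Theorem 1 gives $T(F;\epsilon,N)\le\Phi(\epsilon;nd-1,N)$ for every rule.

## III. Worst-Case Convex Combinations of Optimal Solutions of RCPs

This section shows that a rule is vulnerable as soon as it mixes many affinely independent points at a single input. Symmetry is not used yet.

**Definition 4 (Spread):** Partition the agents into $k$ nonempty groups, and let $\hat F(y_1,\dots,y_k)$ be the value of $F$ when all agents of group $i$ hold $y_i$. The rule is *$(r,k)$-spread* if, for some such partition and some affinely independent $p_1,\dots,p_k$, the first $r$ barycentric coordinates of $\hat F(p_1,\dots,p_k)$ are positive. ◇

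Below, $S$ denotes a family of imposed constraints and $\mathbf x(S)$ the agents' solutions under $S$. In the first construction, each of $r$ groups faces $d$ nested chains of constraints. The consensus point violates every constraint that is tighter than those imposed from its chain.

**Proposition 1 (Convex Constraints):** Let $F$ be $(r,k)$-spread with $r\ge1$, let $d\ge\max\{3,k-1+2r\}$, and let $m\ge2$. There are a polytope $\Omega$, costs, and polytopes $C_{i,j,a}$, indexed by $i\in[r]$, $j\in[d]$, $a\in[m]$, with the following property. For every family $S$ of these polytopes, every agent has a unique solution, and

$$F(\mathbf x(S))\notin C_{i,j,a}\quad\text{whenever}\quad a<v_{ij}:=\min\big(\{a':C_{i,j,a'}\in S\}\cup\{m\}\big).\qquad◇$$

The second construction uses single half-spaces, arranged in binary trees.

**Proposition 2 (Half-Spaces):** Let $F$ be $(r,k)$-spread, let $r,G\ge1$, and let $d\ge k-1+4Gr$. There are a polytope $\Omega$, costs, and half-spaces $H_{i,b,\pi}$, indexed by $i\in[r]$, $b\in[G]$ and binary words $\pi$ of length less than $r$, with the following property. For every family $S$ of these half-spaces, every agent has a unique solution. For each $(i,b)$, define the *greedy word* $u\in\{0,1\}^r$ recursively by

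$$u_l=0\iff H_{i,b,u_1\cdots u_{l-1}}\in S.$$

Then $F(\mathbf x(S))\notin H_{i,b,u_1\cdots u_{l-1}}$ for every $l$ with $u_l=1$. ◇

Sampling from finitely many constraints produces duplicates, and hence degenerate programs. A perturbation removes this defect. Call an instance *finite* if $\Omega$ is a polytope, $\delta$ takes finitely many values, each $f(\cdot,\delta)$ is a maximum of finitely many affine functions, and every agent has a unique solution under every family of constraints.

**Lemma 1:** For every rule $F$ and every finite instance there is an admissible instance for which $\mathbb P^N\{V(F(\mathbf x^*))>\epsilon\}$ is at least as large, for all $N$ and $\epsilon$. It is linear if the finite instance is. ◇

These three statements are proved in Appendices A–C.

## IV. Symmetric Multi-Agent Consensus and RCPs

### A. Symmetry Forces Spread

A nonlinear rule might try to use only a few agents at each input, and to pass continuously from one small set of agents to another. Symmetry prevents this.

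We use two topological facts. The Stiefel manifold of linear isometries $\mathbb R^s\to\mathbb R^D$ is $(D-s-1)$-connected [17]. By Dold's theorem [14], if a nontrivial finite group acts freely on an $(s-1)$-connected space and on the sphere $S^{s-1}$, then there is no continuous equivariant map from the former to the latter.

**Lemma 2:** (a) If $d\ge2n-2$, every cyclic rule is $(n,n)$-spread. (b) If $1\le r\le n$ and $d\ge4r$, every anonymous rule is $(r,k)$-spread for some $k\le2r$. ◇

*Proof:* Both parts follow from one claim. Let $e\in\{0,1\}$, and let $F'$ be a rule with $M+e$ arguments that is invariant under cyclic shifts of the first $M$. If $e=1$, fix the last argument at a point $o$ and assume that $F'(y,\dots,y,o)\ne o$ for some $y$. If $e=0$, ignore $o$ throughout.

*Claim.* If $d\ge2M-2+e$, there are affinely independent $p_1,\dots,p_M,o$ at which the first $M$ barycentric coordinates of $F'$ are positive.

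For a divisor $m$ of $M$, let $F_m(y_0,\dots,y_{m-1})$ be the value of $F'$ when its first $M$ arguments repeat $y_0,\dots,y_{m-1}$ periodically. This map is invariant under cyclic shifts. The conclusion of the claim holds for $F_1$ by assumption. We show that it passes from $F_m$ to $F_{mq}$ whenever $q$ is prime and $mq$ divides $M$.

Let $y_0,\dots,y_{m-1}$ be the points found for $F_m$. Let $E$ be the direction space of their affine hull with $o$, so that $\dim E=m-1+e$. Define

$$W=\Big\{w\in\mathbb R^{\mathbb Z_{mq}}:\sum_{i\equiv a\ (\mathrm{mod}\ m)}w_i=0\text{ for all }a\Big\},\qquad s=\dim W=m(q-1),$$

and let $\Pi$ be the orthogonal projection onto $W$. The space $\mathcal S$ of linear isometries $A:W\to E^\perp$ is $(d-mq-e)$-connected, and $d-mq-e\ge mq-2\ge s-1$.

For $\eta>0$ and $A\in\mathcal S$, put

$$x_i(A)=y_{i\bmod m}+\eta A\Pi\mathbf e_i,\qquad i\in\mathbb Z_{mq},$$

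where $\mathbf e_i$ is a unit coordinate vector. These points and $o$ are affinely independent. To see this, project an affine dependence onto the affine hull of the $y_a$ and $o$. The coefficient of $o$ must vanish, and the other coefficients must form a vector $\alpha\in W$. Then $A\alpha=0$, so $\alpha=0$.

Let $w(A)\in\mathbb R^{\mathbb Z_{mq}}$ collect the barycentric coordinates of $F_{mq}(\mathbf x(A))$ at the points $x_i(A)$. It is continuous in $A$.

Let $\tau\mathbf e_i=\mathbf e_{i+m}$. This orthogonal map has order $q$ and commutes with $\Pi$. Since $q$ is prime, it generates a free action on the unit sphere of $W$, and $A\mapsto A\tau^{-1}$ generates a free action on $\mathcal S$. We have $x_i(A\tau^{-1})=x_{i-m}(A)$, so cyclic invariance gives $w(A\tau^{-1})=\tau w(A)$. If $\Pi w$ never vanished, the map $\Pi w/\|\Pi w\|$ would contradict Dold's theorem. Hence, for each $\eta$, some $w(A)$ is constant on every residue class modulo $m$.

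The class sums of $w(A)$ are the barycentric coordinates, at the $y_a$, of the orthogonal projection of $F_{mq}(\mathbf x(A))$ onto the affine hull of the $y_a$ and $o$. As $\eta\to0$ they converge, uniformly in $A$, to the positive coordinates of $F_m(y_0,\dots,y_{m-1})$. For small $\eta$, all entries of the chosen $w(A)$ are therefore positive. This proves the claim.

Part (a) is the case $e=0$, $M=n$.

For (b), write $n=ar+b$ with $0\le b<r$. If $a=1$, use (a). Otherwise form two sets of agents, of sizes $(a-1)r$ and $r+b$, and place them at two distinct points. The value of $F$ differs from one of these points. Call that point $o$ and the other $y$. The set at $y$ splits into $M$ groups of equal size, with $M=r$ or $M=r+b$. By anonymity the claim applies with $e=1$, and $k=M+1\le2r$. ∎

### B. The Exact Worst Case

**Theorem 2 (Sharpness for Every Cyclic Rule):** Let $n\ge2$, $d\ge3n-1$ and $N\ge nd$, and let $F$ be any cyclic rule. Then

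$$T(F;\epsilon,N)=\Phi(\epsilon;nd-1,N)\qquad\text{for }0<\epsilon\le\frac1{nd}.\tag{3}$$

For every $\epsilon\in(0,1)$, the two sides differ by at most $nd\,e^{-N/(nd)}$. ◇

*Proof:* The inequality $T\le\Phi$ is Theorem 1. For the converse, put $D=nd$. By Lemma 2(a), Proposition 1 applies with $r=k=n$. Draw $(i,j,a)$ uniformly, as follows. Split $[0,1]$ into $D$ equal intervals labelled $(i,j)$, split each into $m$ equal pieces labelled $a=1,\dots,m$ from left to right, and draw a uniform point.

Let $Z_{ij}$ be the distance from the left end of interval $(i,j)$ to its leftmost sample, or $1/D$ if it has none. Put $Z=\sum_{i,j}Z_{ij}$. Since $Z_{ij}\le v_{ij}/(mD)$, Proposition 1 gives

$$V(F(\mathbf x^*))\ge\sum_{i,j}\frac{v_{ij}-1}{mD}\ge Z-\frac1m.$$

The law of $Z$ does not depend on $m$. Applying Lemma 1 and letting $m\to\infty$, we get $T\ge\Pr\{Z>\epsilon\}$.

On the event that all $D$ intervals are occupied, $(Z_{ij})$ has the subprobability density

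$$\frac{N!}{(N-D)!}\Big(1-\sum_{i,j}z_{ij}\Big)^{N-D}\quad\text{on }[0,1/D]^D.$$

The integral of this expression over the simplex $\{z\ge0,\ \sum z_{ij}\le\epsilon\}$ is

$$\frac{N!}{(N-D)!\,(D-1)!}\int_0^\epsilon s^{D-1}(1-s)^{N-D}\,ds=1-\Phi(\epsilon;D-1,N).$$

If $\epsilon\le1/D$, the simplex lies in the cube, and an empty interval forces $Z>\epsilon$ almost surely. This proves (3). For general $\epsilon$, the same calculation gives $\Pr\{Z\le\epsilon\}\le1-\Phi(\epsilon;D-1,N)+D(1-1/D)^N$. ∎

For $1\le N<nd$ some interval is always empty, and (3) holds with both sides equal to one.

**Remark 1:** By Fatou's lemma, $V$ is lower semicontinuous. For a protocol (2) with limit $F$, started at $\mathbf x^*$, each instance therefore satisfies

$$\liminf_{t\to\infty}\mathbb P^N\{V(x_i(t))>\epsilon\}\ge\mathbb P^N\{V(F(\mathbf x^*))>\epsilon\}.$$

Under the conditions of (3), the bound of [4, Theorem 3] is thus also the best bound valid for all iterations. ◇

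### C. The Optimal Sample Size

**Theorem 3 (Minimax Sample Size):** Define

$$\Lambda=\frac{d\min\{n,d\}+\ln(1/\beta)}{\epsilon},\qquad\Lambda_{\rm lin}=\frac{d\min\{n,d,\ln(1/\epsilon)\}+\ln(1/\beta)}{\epsilon}.$$

There are absolute constants $c,C>0$ such that the following hold for all $n,d\ge1$ and $\epsilon,\beta\in(0,1/4]$.

(a) Every anonymous rule satisfies $N^*\ge c\Lambda$ and $N^*_{\rm lin}\ge c\Lambda_{\rm lin}$. If $d\ge3n$, so does every cyclic rule.

(b) Some anonymous rule, depending only on $n$ and $d$, satisfies $N^*\le C\Lambda$ and $N^*_{\rm lin}\le C\Lambda_{\rm lin}$. ◇

Part (b) uses an auxiliary variant of Rado's centerpoint theorem [18], proved in Appendix D. Its constant is not optimized, since any depth $2^{-O(d)}$ serves our purpose.

**Lemma 3:** Let $\alpha=4^{-d-1}$. There is an anonymous rule with $F(\mathbf x)\in\operatorname{conv}x_I$ whenever $|I^c|\le\alpha n$. ◇

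*Proof of Theorem 3(a):* By Lemma 1 it suffices to give finite instances. Any probability not assigned below goes to the vacuous constraint $f\equiv-1$.

*a) The confidence term.* Let all agents maximize the coordinate sum over $[0,1]^d$. With probability $2\epsilon$, the constraint requires the first coordinate to be nonpositive. This constraint is missed with probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$. In that case every rule returns $(1,\dots,1)$, where $V=2\epsilon$. Hence $N^*\ge N^*_{\rm lin}\ge\ln(1/\beta)/(4\epsilon)$. This settles $d<6$.

Now let $d\ge6$. For every integer $1\le r\le\min\{n,d/6\}$, Lemma 2 shows that $F$ is $(r,k)$-spread for some $k\le d/3$, under either symmetry assumption.

*b) Half-spaces.* Take

$$r=\min\{n,\lfloor d/6\rfloor,\lfloor\log_2(1/\epsilon)\rfloor-1\},\qquad G=\lfloor d/(6r)\rfloor,\qquad D=Gr^2.$$

Then $r\ge\min\{n,d,\ln(1/\epsilon)\}/12$ and $D\ge dr/12$, and Proposition 2 applies. Give each half-space probability $q=2\epsilon/D$. The total is at most $2^{r+1}\epsilon\le1$.

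The greedy words have $D$ bits in all. Any fixed outcome with $z$ zero bits requires $z$ specified, distinct constraints to occur in the sample, so it has probability at most $(Nq)^z$. If $N\le D/(32\epsilon)$, the probability of at least $D/2$ zeros is therefore at most

$$2^D\,16^{-D/2}\le1/2.\tag{4}$$

Otherwise the consensus point violates more than $D/2$ half-spaces, so $V>\epsilon$. Hence $N^*_{\rm lin}>D/(32\epsilon)$.

*c) Convex constraints.* Take $r=\min\{n,\lfloor d/6\rfloor\}$ and $D=rd$, and use Proposition 1 with $m=2$. Give each $C_{i,j,1}$ probability $2\epsilon/D$. Every one of them that is not sampled is violated. The estimate (4) again gives $N^*>D/(32\epsilon)$.

Combining b) and c) with a) proves both lower bounds. ∎

*Proof of Theorem 3(b):* Take the rule of Lemma 3 and put $p=F(\mathbf x^*)$. We count the simplices containing $p$ by the method of Bárány [19]. By Lemma 3 and Carathéodory's theorem, we can successively choose $K=\lfloor\alpha n/(d+1)\rfloor+1$ disjoint sets of at most $d+1$ agents, each with $p$ in the convex hull of its solutions.

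The colorful Carathéodory theorem [19] states that a point lying in the convex hull of each of $d+1$ subsets of $\mathbb R^d$ lies in the convex hull of some choice of one point from each subset. Apply it to every ordered list of $d+1$ of our sets, allowing repetitions. This gives $K^{d+1}$ distinct tuples in $[n]^{d+1}$ whose solutions have $p$ in their convex hull.

If $V(p)>\epsilon$, the event of Theorem 1 occurs for all these tuples. Markov's inequality then yields

$$T(F;\epsilon,N)\le(n/K)^{d+1}\,\Phi(\epsilon;d(d+1)-1,N).$$

Here $n/K\le(d+1)4^{d+1}\le8^{d+1}$. Moreover, $\Phi(\epsilon;q,N)\le2^q(1-\epsilon/2)^N$. Using also Theorem 1 for all $n$ agents, we obtain

$$T(F;\epsilon,N)\le2^{\min\{nd,\ 4(d+1)^2\}}\,e^{-\epsilon N/2}.$$

This gives $N^*_{\rm lin}\le N^*\le C\Lambda$.

For a linear instance, the sets $\{\delta:f(x,\delta)>0\}$, $x\in\mathbb R^d$, have VC dimension at most $d+1$. By [9], $O((d\ln(1/\epsilon)+\ln(1/\beta))/\epsilon)$ samples ensure, with confidence $1-\beta$, that every point satisfying the sampled constraints has $V\le\epsilon$. The point $p$ satisfies them. The smaller of the two bounds gives $N^*_{\rm lin}\le C\Lambda_{\rm lin}$. ∎

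**Remark 2:** The lower bounds need both symmetry and continuity. Following a fixed leader is continuous and has tail at most $\Phi(\epsilon;d-1,N)$. Selecting the lexicographically smallest solution is anonymous but discontinuous. By a union bound its tail is at most $n\Phi(\epsilon;d-1,N)$, so it needs only $O((d+\ln(n/\beta))/\epsilon)$ samples. The bounds also do not apply to agents who agree on a common cost and then solve (1) again, since they consult the constraints a second time. ◇

## V. Numerical Example

We evaluate the bounds for four agents on a cycle, the network used in [4]. Take $d=11$, $\epsilon=0.02$ and $N=2150$, so that (3) applies with $nd=44$.

The binomial law with these parameters has integer mean $43$, which is therefore a median. Hence $\Phi(\epsilon;43,N)\ge1/2$. Every convergent protocol (2) that respects the rotations of the cycle thus has worst-case failure probability at least one half.

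In contrast, the Chernoff bound shows that lexicographic selection fails with probability at most

$$4\,\Phi(\epsilon;10,N)\le4e^{-43}(4.3e)^{10}<5\cdot10^{-8}$$

on every admissible instance.

## VI. Conclusions

For $n\ge2$, $d\ge3n-1$ and $\epsilon\le1/(nd)$, the bound of Calafiore and Lyons is the exact worst case of every continuous, cyclically symmetric rule that selects a point in the convex hull of the agents' solutions. For continuous anonymous rules we found the optimal sample size up to absolute constants, both for convex constraints and for half-spaces.

These are worst-case statements. The hard instances depend on the rule and use widely separated scales and domains with many vertices, so structured problems may behave better. The rule in Theorem 3(b) comes from a selection theorem, and we do not give an efficient protocol for it.

## References

[1] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Programming*, vol. 102, 2005.

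[2] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optimization*, vol. 19, 2008.

[3] G. C. Calafiore, "Random convex programs," *SIAM J. Optimization*, vol. 20, 2010.

[4] G. C. Calafiore and D. Lyons, "Random convex programs for distributed multi-agent consensus," in *Proc. European Control Conf.*, 2013, pp. 250–255.

[5] S. Grammatico, X. Zhang, K. Margellos, P. Goulart, and J. Lygeros, "A scenario approach for non-convex control design," *IEEE Trans. Aut. Control*, vol. 61, 2016. Numbering follows arXiv:1401.2200.

[6] G. Pantazis, F. Fele, and K. Margellos, "On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty," arXiv:2009.02706.

[7] K. Margellos, A. Falsone, S. Garatti, and M. Prandini, "Distributed constrained optimization and consensus in uncertain networks via proximal minimization," arXiv:1603.02239.

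[8] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351.

[9] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[10] P. Auer and R. Ortner, "A new PAC bound for intersection-closed concept classes," *Machine Learning*, vol. 66, 2007.

[11] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. COLT*, 2020.

[12] B. Eckmann, "Räume mit Mittelbildungen," *Comment. Math. Helv.*, vol. 28, 1954.

[13] G. Chichilnisky, "Social choice and the topology of spaces of preferences," *Adv. Math.*, vol. 37, 1980.

[14] A. Dold, "Simple proofs of some Borsuk–Ulam results," *Contemp. Math.*, vol. 19, 1983.

[15] N. Alon, "Splitting necklaces," *Adv. Math.*, vol. 63, 1987.

[16] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, vol. 223, 1999.

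[17] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[18] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, 1946.

[19] I. Bárány, "A generalization of Carathéodory's theorem," *Discrete Math.*, vol. 40, 1982.

[20] E. Michael, "Continuous selections. I," *Ann. of Math.*, vol. 63, 1956.

## Appendix

Both constructions start from the points $p_1,\dots,p_k$ of Definition 4. Identify $\mathbb R^d$ affinely with

$$\Big\{t\in\mathbb R^k:\sum_it_i=1\Big\}\times\mathbb R^{d-k+1},\qquad p_i=(\mathbf e_i,0).$$

We call the last $d-k+1$ coordinates *transverse*. Let $w_0$ be half the smallest of the first $r$ barycentric coordinates of $\hat F(p_1,\dots,p_k)$. By continuity, whenever each $y_i$ is close enough to $p_i$,

$$\hat F(y_1,\dots,y_k)=\sum_iw_iy_i,\qquad w\ge0,\quad\sum_iw_i=1,\quad w_i\ge w_0\ \text{ for }i\le r.\tag{5}$$

For $i\le r$ we build a finite *cluster* of points near $p_i$. For $i>r$, cluster $i$ is $\{p_i\}$. The domain $\Omega$ is the convex hull of all clusters. Agents in one group share a cost. A group $i>r$ maximizes $t_i$. In both constructions $p_i$ satisfies every constraint and is the unique maximizer of $t_i$ on $\Omega$, so it is that group's solution.

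### A. Proof of Proposition 1

The idea is to record all $d$ thresholds of a group in two coordinates that the other groups barely use.

*a) A model for one group.* Work in a copy of $\mathbb R^d$ with coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $\gamma=(-1,m,m^2,\dots,m^{d-2})$. For $u\in[m]^d$ put

$$s(u)=\sum_{j<d}\gamma_ju_j,\qquad Y(u)=\big(u_1,\dots,u_{d-1},\ u_d-m\,s(u)^2\big).$$

The integer $s(u)$ determines $u_1,\dots,u_{d-1}$, by uniqueness of base-$m$ digits.

Let $M(y,z)=(\gamma^\top y,z)$. For $v\in[m]^d$ define the affine functions

$$\ell_v(s,z)=z+2m\,s(v)\,s-m\,s(v)^2-v_d,$$

$$g_{v,j}=y_j-v_j\quad(j<d),\qquad g_{v,d}=\ell_v\circ M.$$

Then $\ell_v(0)<0$ and $g_{v,d}(Y(u))=u_d-v_d-m(s(u)-s(v))^2$. Consequently, for each $j\in[d]$,

$$u_j\le v_j\ \Rightarrow\ g_{v,j}(Y(u))\le0,\tag{6}$$

$$u_j<v_j\ \Rightarrow\ g_{v,d}(Y(u))\le-1.\tag{7}$$

For $j<d$, (7) holds because $s(u)\ne s(v)$ and $u_d-v_d\le m-1$.

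Let $J(y,z)=z+\mu\sum_jy_j$, where $\mu>2m|s(v)\gamma_j|$ for all $v$ and $j$. Then

$$J-J(Y(v))=g_{v,d}+\sum_{j<d}\big(\mu-2m\,s(v)\gamma_j\big)\,g_{v,j}.$$

All coefficients are positive, and $Y(v)$ is the only common zero of the $g_{v,j}$. Hence $Y(v)$ is the unique maximizer of $J$ subject to $g_{v,j}\le0$ for $j\in[d]$.

*b) Embedding the models.* The space $K=\ker M$ has dimension $d-2$. Since $\gamma$ has entries of both signs,

$$K^-=\{(y,0)\in K:\ y_j<0\text{ for all }j\}$$

is a nonempty open subset of $K$. Let $R$ be a linear right inverse of $M$.

Choose $r$ disjoint pairs $h_1,\dots,h_r$ of transverse coordinates. Let $\iota_i$ insert a vector of $\mathbb R^2$ into the pair $h_i$, and let $Q_i$ be the projection that sets this pair to zero. The $k-1\le d-2$ vectors $p_l-p_i$, $l\ne i$, are independent and lie in the range of $Q_i$. Since $K^-$ contains a basis of $K$, some isomorphism $B_i$ from this range onto $K$ maps them all into $K^-$.

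For $\sigma,\eta>0$ define the affine bijection

$$A_i(x)=\sigma^{-1}R\,h_i(x)+\eta^{-1}B_iQ_i(x-p_i),$$

which satisfies $MA_i=h_i/\sigma$. Cluster $i$ consists of the points

$$X_i(u)=A_i^{-1}(Y(u))=p_i+\sigma\iota_iMY(u)+\eta B_i^{-1}\big(Y(u)-RMY(u)\big),\qquad u\in[m]^d.$$

Fix $\sigma$ so small that the points obtained by setting $\eta=0$ in the last expression have two properties. They lie inside the open neighborhoods where (5) holds. Also, $B_iQ_i(X-p_i)\in K^-$ whenever $X$ belongs to a cluster other than $i$. From now on, $O(\eta)$ refers to $\eta\to0$ with everything else fixed.

A point $X$ of a cluster other than $i$ has $t_i(X)=O(\eta)$ and $h_i(X)=O(\eta)$. So all $y$-coordinates of $A_i(X)$ tend to $-\infty$, while $MA_i(X)\to0$. For small $\eta$ it follows that

$$g_{v,j}(A_i(X))<0\quad\text{for all }v,\ j.\tag{8}$$

*c) The programs.* Let $C_{i,j,a}$ be the convex hull of all cluster points except the $X_i(u)$ with $u_j>a$. In particular $C_{i,j,m}=\Omega$. Group $i\le r$ maximizes $J\circ A_i$.

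Fix $S$ and $i\le r$, and put $v=(v_{i1},\dots,v_{id})$. The point $X_i(v)$ satisfies every constraint in $S$. Every feasible point lies in each $C_{i,j,v_j}$, and on that set $g_{v,j}\circ A_i\le0$ by (6) and (8). By step a), $X_i(v)$ is the unique solution of group $i$.

*d) Violation.* Consider the affine function

$$\Psi(x)=(\ell_v(0)+1)\,t_i(x)+\ell_v\big(h_i(x)/\sigma\big)-\ell_v(0).$$

On cluster $i$ we have $\Psi(X_i(u))=g_{v,d}(Y(u))+1+O(\eta)$. On the other clusters $\Psi=O(\eta)$. If $a<v_j$, then (7) gives $\Psi\le O(\eta)$ throughout $C_{i,j,a}$. On the other hand, (5) gives

$$\Psi(F(\mathbf x(S)))=w_i+O(\eta)\ge w_0-O(\eta).$$

There are finitely many cases, so one small $\eta$ gives $F(\mathbf x(S))\notin C_{i,j,a}$ in all of them. ∎

### B. Proof of Proposition 2

*a) The clusters.* Choose $2Gr$ disjoint pairs of transverse coordinates. They are the *private* pairs $h_{i,b}$ and the *shared* pairs $o_{l,b}$, for $i,l\in[r]$ and $b\in[G]$. For $0<\rho<w_0/10$, $u\in\{0,1\}^r$ and $0\le l\le r$, put

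$$\tau_l(u)=\sum_{j>l}\rho^ju_j,\qquad\varphi(s)=(s,s^2).$$

Cluster $i\le r$ has one point for each list of words $(u^1,\dots,u^G)$. Its coordinates are

$$t=\mathbf e_i,\qquad h_{i,b}=\varphi(\tau_0(u^b)),\qquad o_{l,b}=\varphi(\tau_l(u^b)),$$

with all others zero. These points are within $O(\rho)$ of $p_i$. Fix $\rho$ small enough for (5).

*b) The half-spaces.* Let $\psi(y)=y(2-y)$. For a word $\pi$ of length $l-1$, put $a_\pi=\sum_{j<l}\rho^j\pi_j$, and expand the two quadratics

$$\psi\big((s-a_\pi)/\rho^l\big)=\theta_0+\theta^\top\varphi(s),\qquad\psi(s/\rho^l)=\zeta^\top\varphi(s).$$

Define $H_{i,b,\pi}=\{\Psi\le0\}$, where

$$\Psi(x)=\theta_0\,t_i(x)+\theta^\top h_{i,b}(x)-\zeta^\top o_{l,b}(x).$$

Since $0\le\tau_l/\rho^l\le2\rho$, the term $\zeta^\top o_{l,b}$ lies in $[0,4\rho]$ at every cluster point. Outside cluster $i$ the other two terms vanish, so

$$-4\rho\le\Psi\le0\quad\text{on the other clusters}.\tag{9}$$

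At a point of cluster $i$ with $u^b=u$,

$$\Psi=\psi\big((\tau_0(u)-a_\pi)/\rho^l\big)-\psi\big(\tau_l(u)/\rho^l\big).$$

There are three cases.

1. If $u$ begins with $\pi0$, the two arguments coincide and $\Psi=0$.
2. If $u$ begins with $\pi1$, the first argument lies in $[1,1+2\rho]$, so $\Psi\ge1-4\rho^2-4\rho\ge1/2$.
3. Otherwise $u$ first differs from $\pi$ at some position $j<l$. Then $|\tau_0(u)-a_\pi|\ge\rho^j(1-2\rho)\ge2\rho^l$, so $\Psi\le0$.

*c) The programs.* On cluster $i$, each bit $u_l^b=(\tau_{l-1}(u^b)-\tau_l(u^b))/\rho^l$ is the restriction of an affine function of $x$. Let group $i$ maximize lexicographically first $t_i$ and then these functions, taking each word from its first bit to its last.

Let $X$ be the point of cluster $i$ given by the greedy words. It is feasible by (9) and cases 1–3. Suppose that a feasible $x$ ties with $X$ in $t_i$ and in all bits before $u_l^b$. Write $x$ as a convex combination of cluster points with positive weights. Each tied value is an extreme value, $0$ or $1$, so all these points lie in cluster $i$ and share the earlier bits of $X$.

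If the next bit of $X$ is $1$, then $x$ cannot exceed it. If it is $0$, the corresponding half-space is in $S$, and cases 1 and 2 force every point in the combination to have next bit $0$. By induction, $X$ is the unique lexicographic maximizer.

Only finitely many feasible polytopes occur. A single linear objective with sufficiently fast decreasing weights therefore has the same unique maximizers.

*d) Violation.* If greedy word $(i,b)$ begins with $\pi1$, then (5), (9) and case 2 give $\Psi(F(\mathbf x(S)))\ge w_0/2-4\rho>0$. ∎

### C. Proof of Lemma 1

Finitely many normal vectors occur in the inequalities describing $\Omega$ and the constraints. Perturb each cost so that it is not in the span of any $d-1$ or fewer of them. A small enough perturbation preserves the finitely many unique solutions $x_i(S)$.

The solution is now unique under any relaxation of the right-hand sides. Otherwise the optimal set would contain an edge, and the cost would lie in the $(d-1)$-dimensional span of the normals active along that edge.

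Replace the random constraint by $f(x,\delta)-\xi\le0$, where $\xi$ is uniform on $[0,\kappa]$ and independent of $\delta$. Let $S$ be the set of sampled values of $\delta$. As $\kappa\to0$, the new solutions tend to $\mathbf x(S)$, uniformly in $N$ and in the sampled values of $\xi$. Indeed, any limit point is feasible and optimal for the unrelaxed program. By continuity of $F$ and finiteness, one small $\kappa$ ensures

$$f(F(\mathbf x(S)),\delta)>0\ \Rightarrow\ f(F(\mathbf x^*),\delta)>\kappa$$

for all $S$ and $\delta$. The violation probability of the consensus point thus does not decrease.

It remains to check nondegeneracy. Fix an agent, and call $B\subset[N]$ *sufficient* if the constraints in $B$ give the full optimal value, and hence the same solution. Supersets of sufficient sets are sufficient. If there is only one minimal sufficient set, it is therefore the set of support constraints, and the program is nondegenerate.

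If $B\ne B'$ are both minimal, take $j\in B'\setminus B$. By minimality of $B'$, constraint $j$ is active at the common solution. Thus $\xi^{(j)}=f(x(B),\delta^{(j)})$, where $x(B)$ is the solution computed from $B$ alone. For fixed $B$ and $j\notin B$ this has probability zero, because $\xi^{(j)}$ is independent of the right-hand side. ∎

### D. Proof of Lemma 3

Put $s_j=4^{-j-1}n$ for $0\le j\le d$. We will use

$$2(c+1)\,s_{j+c}\le s_j\qquad(c\ge1).\tag{10}$$

Call a $j$-dimensional affine subspace *heavy* for $\mathbf x$ if it contains $x_i$ for all but at most $s_j$ indices. The whole space is heavy. Let $L$ be a heavy subspace of least dimension $j$. It is unique: two of them would intersect, since $2s_j<n$, and their intersection would be a smaller heavy subspace. Define

$$I_L=\{i:x_i\in L\},\qquad\mathcal I(\mathbf x)=\{I\subset I_L:|I^c|\le2s_j\},\qquad\Gamma(\mathbf x)=\bigcap_{I\in\mathcal I(\mathbf x)}\operatorname{conv}x_I.$$

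By minimality of $j$, each $x_I$ with $I\in\mathcal I(\mathbf x)$ affinely spans $L$.

*a) $\Gamma(\mathbf x)$ has nonempty interior in $L$.* This is clear for $j=0$. Otherwise, suppose that the strict facet inequalities of the polytopes $\operatorname{conv}x_I$ have no common solution in $L$. Take a minimal infeasible subsystem $a_0>0,\dots,a_c>0$, where necessarily $c\ge1$.

By the theorem of the alternative and minimality, some combination of the $a_l$ with all coefficients positive is a nonpositive constant. Their linear parts have rank exactly $c$, since a smaller rank would give a smaller infeasible subsystem by Helly's theorem. Every point of $L$ with all $a_l\ge0$ therefore has all $a_l=0$, and these points lie in a subspace of dimension $j-c$. They include all but at most $2(c+1)s_j\le s_{j-c}$ of the $x_i$. That subspace is heavy, which contradicts the choice of $j$.

*b) $\Gamma$ is lower semicontinuous.* Let $\mathbf x^\nu\to\mathbf x$. By a), it suffices to show $\operatorname{dist}(p,\Gamma(\mathbf x^\nu))\to0$ for $p$ in the interior of $\Gamma(\mathbf x)$ relative to $L$.

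Passing to subsequences, we may assume that the least heavy subspaces $L^\nu$ have a fixed dimension $j'$, contain exactly the points indexed by a fixed set $I'$, and converge to a subspace $L'$. Then $\mathcal I(\mathbf x^\nu)=\mathcal I'$ is fixed as well. The subspace $L'$ is heavy for $\mathbf x$, so $c=j'-j\ge0$.

Take any $c+1$ members of $\mathcal I'$, and let $I$ be their common intersection with $I_L$. Then $I\in\mathcal I(\mathbf x)$. For $c=0$ this holds because $L'=L$ and hence $I'\subset I_L$. For $c\ge1$, (10) gives $|I^c|\le s_j+2(c+1)s_{j'}\le2s_j$.

Let $P$ be the orthogonal projection onto $L$, and put $\eta_\nu=\max_i\|x_i^\nu-x_i\|$. For large $\nu$, the polytope $\operatorname{conv}Px_I^\nu$ contains $p$ in its interior relative to $L$. So $P$ maps $L^\nu$ onto $L$, and $\operatorname{conv}x_I^\nu$ contains a point of $P^{-1}(p)$ within distance $\eta_\nu$ of $p$. Hence the convex sets

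$$\operatorname{conv}x_J^\nu\ \cap\ P^{-1}(p)\ \cap\ \{y:\|y-p\|\le\eta_\nu\},\qquad J\in\mathcal I',$$

lie in an affine subspace of dimension $c$, and any $c+1$ of them intersect. Helly's theorem gives a point of $\Gamma(\mathbf x^\nu)$ within $\eta_\nu$ of $p$.

*c) Selection.* By Michael's theorem [20], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^d$ has a continuous selection. Since $\Gamma$ is permutation invariant and convex valued, averaging a selection over all permutations of its arguments gives an anonymous selection $F$. Finally, if $|I^c|\le\alpha n=s_d$, then $I\cap I_L\in\mathcal I(\mathbf x)$, and so $F(\mathbf x)\in\operatorname{conv}x_I$. ∎
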